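# Optimal aggregation of ordered CUSUMs in panel data with strong cross-sectional dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small a change in the mean of an $n$-dimensional Gaussian panel can be detected by aggregating ordered CUSUM statistics. The noise covariance need only have a bounded diagonal and eigenvalues bounded away from zero, so it may contain any number of factors of any strength. We consider all tests that increase with the partial sums of the ordered absolute CUSUMs, a class containing every symmetric norm and every monotone combination of such norms. For each covariance and each change vector, we give the detection boundary of this class up to a factor $\exp\{O(\sqrt{\log n\log\log n})\}$. A penalised double CUSUM test attains the boundary without knowing the covariance, the change or its location, and controls its level in finite samples. No single rule in the class can adapt at a cost of smaller order in the exponent. By contrast, all $p$-norms combined lose a power of $n$, already in a one-factor model.

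## 1 Introduction

A common way to look for a change in the mean of $n$ parallel series is to compute a CUSUM statistic for each series and aggregate the results. For independent series, it is well understood how this should be done. Economic and financial panels, however, are driven by common factors. For such panels it is natural to ask which aggregate is best, and how small a change it can detect.

Cho (2016) proposed the double CUSUM (DC) statistic, which is built from weighted partial sums of the ordered absolute CUSUMs. Her simulations showed that the best weights depend on the cross-correlations, and she asked how the whole array of DC statistics should be used optimally.

We answer this question among all tests that are increasing in the partial sums. Let the CUSUM vector be $\theta+Z$ with $Z\sim\mathcal N(0,\Sigma)$, and let $\Pi_m$ index the $m$ largest $|Z_j|$. Write $\theta_\Pi$ and $\Sigma_\Pi$ for a subvector and a principal submatrix. We show that detectability is governed by
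$$
\mathcal E(\theta)=\|\theta\|_\infty\ \vee\ \operatorname{median}\left(\max_{1\le m\le n}\frac{\|\theta_{\Pi_m}\|_2}{\|\Sigma_{\Pi_m}\|_F^{1/2}}\right). \tag{1}
$$
The first term corresponds to the maximum test, and the term $m=n$ to the sum-of-squares test. Intermediate values of $m$ can improve on both by a power of $n$, because strongly correlated series are typically under-represented among the large noise coordinates.

### 1.1 Literature review

Horváth and Hušková (2012) summed squared CUSUMs and Jirak (2015) took their maximum. Enikeeva and Harchaoui (2019) scanned over partial sums of ordered squares. Thresholded sums were studied by Zhong, Chen and Xu (2013) and by Cho and Fryzlewicz (2015). Adaptive combinations of norms appear in Liu et al. (2020), Zhang, Wang and Shao (2022) and Wang et al. (2026); the last of these assumes a bounded spectrum. Wu (2026) calibrates the Euclidean norm under strong dependence. Comparing tests by the smallest change they detect follows Aston and Kirch (2018).

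The closest work concerns independent coordinates. There, Pinelis (2010) computed the efficiencies of $p$-norm tests, and Kock and Preinerstorfer (2023) constructed one test that is consistent whenever some $p$-norm test is. We ask their domination question for a much larger class and under strong dependence, where combining $p$-norms turns out to be insufficient.

For general $\Sigma$, Liu, Gao and Samworth (2021) found the minimax rate against dense changes, which is a worst case over the direction of the change. Sparse alternatives have been treated for structured covariances (Hall and Jin, 2008, 2010; Kotekal and Gao, 2021). We know of no earlier boundary for a class of aggregates that applies to each pair $(\Sigma,\theta)$ without an upper bound on the spectrum.

Our lower bound rests on the Gaussian correlation inequality of Royen (2014). Jin, Ke and Wang (2026) use that inequality to bound Type I errors. Here it produces a small perturbation of the noise that raises all the partial sums simultaneously.

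### 1.2 Outline of the paper

Section 2 defines the class of rules and the proposed test. Section 3 gives the detection boundary and its consequences for change-point detection. Section 4 shows that the cost of adaptation is unavoidable and that $p$-norms do not suffice. Section 5 concludes, and Section 6 contains the proofs.

## 2 Aggregation rules and the penalised double CUSUM statistic

We observe $x_t=f_t+\varepsilon_t\in\mathbb R^n$ for $t=1,\dots,T$, with $T$ even. Any scaling constants are absorbed into the data. The mean $f_t$ is piecewise constant, with change-points $\eta_1<\dots<\eta_N$ and jumps $\delta_i=f_{\eta_i+1}-f_{\eta_i}$. For $s\le b<e$, the CUSUM vector is
$$
\mathcal X_{s,b,e}=\sqrt{\frac{(b-s+1)(e-b)}{e-s+1}}\left(\frac1{b-s+1}\sum_{t=s}^bx_t-\frac1{e-b}\sum_{t=b+1}^ex_t\right),
$$
and $\theta_{s,b,e}$ denotes its mean.

For $x\in\mathbb R^n$, let $S_m(x)$ be the sum of the $m$ largest $|x_j|$, with $S_0=0$. Write $x\preceq y$ if $S_m(x)\le S_m(y)$ for all $m$. This is weak majorisation of the absolute values (Marshall, Olkin and Arnold, 2011).

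**Definition 2.1.** An *aggregation rule* is a measurable test $\psi:\mathbb R^n\to[0,1]$ such that $x\preceq y$ implies $\psi(x)\le\psi(y)$.

Examples are tests based on any norm invariant under permutations and sign changes, on the Enikeeva–Harchaoui scan, or on any sum of a convex even function of the coordinates. The class is closed under monotone combination, including the Fisher, Cauchy and minimum combinations of $p$-values. It contains every test with a convex acceptance region that depends only on the ordered absolute values. By Birnbaum (1955), it therefore contains, up to null sets, every admissible test of a zero Gaussian mean that depends only on these values.

Our statistic is the double CUSUM with a linear penalty,
$$
F_\tau(x)=\max_{0\le m\le n}\{S_m(x)-m\tau\}=\sum_{j=1}^n(|x_j|-\tau)_+,\qquad\tau\ge0 .
$$
The link between DC statistics and soft-thresholding was noted by Cho (2016). Since $S_m=\min_{\tau\ge0}(m\tau+F_\tau)$,
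$$
x\preceq y\iff F_\tau(x)\le F_\tau(y)\ \text{ for all }\tau\ge0. \tag{2}
$$
Throughout, we write
$$
L=\log n,\qquad \Lambda=\exp\sqrt{L\log L}=n^{o(1)} .
$$

**The penalised DC test.** Fix a level $\alpha\in(0,1)$ and a set $\mathcal G$ of triples $(s,b,e)$ with $s$ odd and $b,e$ even.

- **Step 1.** Put $K_{\mathcal G}=|\mathcal G|(\lceil3\sqrt L\rceil+1)$ and $r=\lfloor\alpha(T/2+1)/K_{\mathcal G}\rfloor$. We require $r\ge1$.
- **Step 2.** Form $D_i=(x_{2i}-x_{2i-1})/\sqrt2$ for $i\le T/2$. For $k=0,1,\dots,\lceil3\sqrt L\rceil$, let $\hat\pi_k$ be the $r$-th largest of the values $F_k(D_i)$.
- **Step 3.** Flag $(s,b,e)\in\mathcal G$ if $F_k(\mathcal X_{s,b,e})>\hat\pi_k$ for some $k$.

Equivalently, a triple is flagged when $m\mapsto S_m(\mathcal X_{s,b,e})$ crosses the concave boundary $m\mapsto\min_k(\hat\pi_k+km)$. This data-driven boundary replaces the choice of weights.

**Remark 2.1.** Some tests are not aggregation rules. These include hard-thresholded sums, higher criticism, and Cho's original contrast, which subtracts the smaller CUSUMs. Tests that first whiten the data or remove estimated factors are also excluded, and they can do better when the factors can be learned. Our lower bounds make no claim about any of these.

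## 3 Efficiency of the double CUSUM statistic

### 3.1 The detection boundary

We work under two conditions.

- **(A1)** The $\varepsilon_t$ are independent $\mathcal N(0,\Sigma)$ vectors.
- **(A2)** $\max_j\Sigma_{jj}\le1$ and $\lambda_{\min}(\Sigma)\ge\kappa$, for a fixed $\kappa>0$.

Under (A1), $\mathcal X_{s,b,e}\sim\mathcal N(\theta_{s,b,e},\Sigma)$. Condition (A2) gives each series an idiosyncratic component and leaves the dependence otherwise unrestricted.

**Theorem 3.1.** *Assume (A2) and let $Z\sim\mathcal N(0,\Sigma)$. For every $A>0$ there are $C$ and $n_0$, depending only on $\kappa$ and $A$, such that the following hold for all $n\ge n_0$ and $\theta\in\mathbb R^n$.*

*(a) If $\mathcal E(\theta)\le\Lambda^{-C}$, then every aggregation rule satisfies*
$$
\mathbb E\psi(Z+\theta)\le\mathbb E\psi(Z)+L^{-A}.
$$

*(b) If $\mathcal E(\theta)\ge\Lambda^{C}$, there are $k\in\{0,\dots,\lceil3\sqrt L\rceil\}$ and $q\in\mathbb R$ such that*
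$$
\mathbb P\{F_k(Z)>q\}\le L^{-A},\qquad \mathbb P\{F_k(Z+\theta)\le q\}\le L^{-A}.
$$

The rule in (a) may be chosen with knowledge of both $\Sigma$ and $\theta$. Since $\mathcal E(\lambda\theta)=|\lambda|\mathcal E(\theta)$, the theorem identifies the smallest detectable change in every direction up to a factor $n^{o(1)}$. For $\Sigma=I$, the quantity $\mathcal E(\theta)$ has the familiar order $\|\theta\|_\infty\vee n^{-1/4}\|\theta\|_2$.

### 3.2 Change-point detection

**Theorem 3.2.** *Assume (A1).*

*(a) For all $n$, $T$, $\Sigma$ and $f_t$, the probability of flagging any triple with $\theta_{s,b,e}=0$ is at most $\alpha$.*

*(b) Assume also (A2), $|\mathcal G|\le L^A$ and $r\ge2N$. There is $C=C(\kappa,A)$ such that, for $n\ge n_0(\kappa,A,\alpha)$, with probability at least $1-1/L$ every triple in $\mathcal G$ with $\mathcal E(\theta_{s,b,e})\ge\Lambda^C$ is flagged.*

To test for a single change, let $\mathcal G$ consist of the triples $(1,b,T)$ with $2\le b\le T-2$ and with $b$ or $T-b$ a power of two. Reject if any triple is flagged.

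**Corollary 3.1 (Oracle inequality).** *Assume (A1)–(A2) and $L\le T\le\exp(L^A)$, and let $n$ be large. Consider a single change $\delta$ at any location $\eta$. Suppose that some aggregation rule applied to $\mathcal X_{1,\eta,T}$, chosen with knowledge of $(\Sigma,\delta,\eta)$, has power exceeding its size by more than $1/L$. Then the penalised DC test has power at least $1-1/L$ against the change $\lambda\delta$ at $\eta$, for every $\lambda\ge\Lambda^C$, where $C=C(\kappa,A)$.*

Thus one test matches an oracle that is told the covariance, the change and its location. No entry of $\Sigma$ is estimated, and $n$ may be as large as $e^T$.

**Remark 3.1 (Multiple change-points).** Let $\Delta\ge T/L^A$ be even and let $T\ge L^{2A+1}$. Suppose that $0,\eta_1,\dots,\eta_N,T$ are more than $8\Delta$ apart, and use the triples $((i-2)\Delta+1,\,i\Delta,\,(i+2)\Delta)$. Then $r\ge2N$ for large $n$. The triple centred nearest to $\eta_i$ has mean $-\lambda\sqrt\Delta\,\delta_i$ with $\lambda\ge3/4$. Hence, if $\sqrt\Delta\,\mathcal E(\delta_i)\ge2\Lambda^C$ for all $i$, then with probability at least $1-\alpha-1/L$ the flagged intervals form exactly $N$ clusters of overlapping intervals, one around each change-point.

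**Remark 3.2 (Serial dependence).** If the noise is stationary, Gaussian and $M$-dependent, then averages over equal blocks separated by $M$ omitted observations satisfy (A1). Theorem 3.2 applies to these averages, with $\Sigma$ their rescaled covariance.

## 4 Choice of the aggregation rule

### 4.1 The price of adaptation

One might expect that $\Lambda^C$ could be replaced by a power of $\log n$. It cannot, even when $\Sigma$ and the location are known.

**Theorem 4.1.** *Let $\kappa\le1/18$ and $c_0=1/400$. For each large $n$ there are $\Sigma$ satisfying (A2) and vectors $\theta^1,\dots,\theta^J$ with the following properties.*

*(a) For each $\ell$, some test $\mathbb I\{F_\tau>q\}$ has size $o(1)$ and power $1-o(1)$ against $\theta^\ell$, uniformly in $\ell$.*

*(b) Uniformly over all aggregation rules,*
$$
\min_\ell\mathbb E\psi(Z+\Lambda^{c_0}\theta^\ell)\le\mathbb E\psi(Z)+o(1).
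$$

By Theorem 3.1, the Bonferroni combination of the $F_k$ loses at most a power of $\Lambda$. The worst-case price of fixing the rule before the change is known is therefore $\exp\{\Theta(\sqrt{\log n\log\log n})\}$.

### 4.2 Combinations of $p$-norms

Let $n$ be even and let $\zeta,\xi_1,\dots,\xi_n$ be independent standard normal variables. Put
$$
(Z_j,\theta_j)=\begin{cases}\big((\zeta+\xi_j)/\sqrt2,\ 0\big),&j\le n/2,\\ (\xi_j,\ n^{-\gamma}),&j>n/2.\end{cases} \tag{3}
$$
Here $\Sigma$ is a correlation matrix satisfying (A2) with $\kappa=1/2$.

**Theorem 4.2.** *In model (3), the following hold as $n\to\infty$.*

*(a) $\mathcal E(\theta)\ge n^{1/6-\gamma-o(1)}$, so Theorem 3.1(b) applies whenever $\gamma<1/6$.*

*(b) If $\gamma>1/8$, every test that is nondecreasing in the family $(\|x\|_p)_{1\le p\le\infty}$ has power at most its size plus $o(1)$.*

*(c) If the test uses only $p=\infty$ and $p$ in a fixed bounded range, the conclusion of (b) holds for every $\gamma>0$.*

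In particular, max–sum tests need changes of size $n^{-o(1)}$ in this model, whereas the partial sums detect changes of size $n^{-1/6+o(1)}$.

## 5 Conclusions

About $3\sqrt{\log n}$ penalised double CUSUMs capture, up to a subpolynomial factor, everything that an aggregation rule can detect, whatever the factor structure. The results are asymptotic, and we have not studied their numerical performance. Several questions remain open.

- The proofs use Gaussianity and the lower bound on $\lambda_{\min}(\Sigma)$. We do not know whether the latter can be removed.
- It would be useful to extend Theorem 3.1(a) to all tests that are increasing in the ordered absolute CUSUMs, such as higher criticism.
- Our oracle uses the CUSUM vector at the true location. A union bound extends Theorem 3.1(a) to Bonferroni scans over $L^{O(1)}$ locations, but general functionals of the whole CUSUM process are not covered.

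## 6 Proofs

### 6.1 Preliminary results

In Sections 6.1–6.2, $n$ is large and $\theta\ne0$. The constants $c,C>0$ depend only on $\kappa$ and $A$, and may change from line to line. We write $a\lesssim b$ for $a\le\Lambda^Cb$, and $a\asymp b$ if also $b\lesssim a$. This notation absorbs powers of $L$ and factors $e^{C\sqrt L}$.

An assertion holds *with high probability* (w.h.p.) if, for every $A$, its constants can be chosen so that it fails with probability at most $L^{-A}$. Union bounds over $L^{O(1)}$ such assertions are harmless. We write $|\cdot|$ for the Euclidean norm.

Let $z,z'$ be independent standard Gaussian vectors and put $z_\varphi=z\cos\varphi+z'\sin\varphi$. We use four standard facts.

- **(G1)** If $\mathbb P(z\in K)\ge q$, then $\mathbb P\{\operatorname{dist}(z,K)\le y\}\ge\Phi(\Phi^{-1}(q)+y)$ (Borell, 1975). Hence w.h.p. $\operatorname{dist}(z,K)\le\sqrt{2\log(1/q)}+C\sqrt{\log L}$. Also, a function of $z$ whose logarithm is $C\sqrt L$-Lipschitz is w.h.p. $\asymp$ its median.
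- **(G2)** Marginals of log-concave functions are log-concave (Prékopa, 1973). For convex $K=-K$, the probability $\mathbb P(z+\lambda v\in K)$ is nonincreasing in $\lambda\ge0$ (Anderson, 1955).
- **(G3)** For finitely many closed convex sets $K_i=-K_i$, we have $\mathbb P(z\in\bigcap_iK_i)\ge\prod_i\mathbb P(z\in K_i)$ (Royen, 2014).
- **(G4)** If $|v(z)|\le s$ and $0<\varphi\le\pi/2$, the laws of $z_\varphi+v(z)$ and $z_\varphi$ are within $s/\sin\varphi$ in total variation. This follows by conditioning on $z$.

Multiply the data by $\sigma=(2/\kappa)^{1/2}$, which changes $\mathcal E$ by at most a constant factor. Then $\Sigma=I+\Gamma$ with $\Gamma=UU^\top$ positive definite, and the rows $u_j$ of $U$ satisfy $|u_j|\le\sigma$. Write $Z=W+\xi$, where $W=Uz$ and $\xi$ is an independent standard Gaussian vector.

The integer thresholds become the grid $\mathcal K=\{0,\sigma,\dots,\tau^*\}$ with $\tau^*=\sigma\lceil3\sqrt L\rceil$. The convex set $\Omega=\{z:\|Uz\|_\infty\le\tau^*\}$ has probability at least $1-n^{-3}$. So does the event $\|Z+\theta\|_\infty\le\tau^*$ when $\|\theta\|_\infty\le1$.

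Let $\phi$ and $\bar\Phi$ denote the standard normal density and tail. Define
$$
g_\tau(w)=\mathbb E(|w+\xi_1|-\tau)_+,\quad p_\tau(w)=\mathbb P(|w+\xi_1|>\tau),\quad a_\tau(w)=\phi(\tau-w)+\phi(\tau+w).
$$
These functions are even in $w$, and $g_\tau''=a_\tau$, $\partial_\tau g_\tau=-p_\tau$, $\partial_\tau p_\tau=-a_\tau$. On the region $0\le\tau\le2\tau^*$, $|w|\le3\tau^*$, differentiation and Mills' inequality show that
$$
\log a,\ \log p,\ \log g\ \text{ are }C\sqrt L\text{-Lipschitz in }(\tau,w). \tag{4}
$$
On the same region, $a_\tau\le C\sqrt L\,p_\tau\le CLg_\tau$ and $|\partial_\tau^ia_\tau|\le CLa_\tau$ for $i\le2$.

The conditional mean of $F_\tau(Z)$ given $z$ is the convex even function
$$
G_\tau(z)=\sum_jg_\tau(W_j),\qquad\text{with Hessian}\qquad H_\tau(z)=\sum_ja_\tau(W_j)u_ju_j^\top .
$$
Moments of these quantities can be dominated by rare values of the factors, so we work with medians. Functions of a scalar act on vectors coordinatewise.

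**Lemma 6.1.** *Let $B\ne0$ be positive semidefinite with nonnegative entries, and put $\|x\|_B=(x^\top Bx)^{1/2}$. There is a deterministic function $\rho_B>0$, with $\log\rho_B$ being $C\sqrt L$-Lipschitz, such that w.h.p.*
$$
\|a_\tau(W)\|_B\asymp\|p_\tau(W)\|_B\asymp\rho_B(\tau)\quad\text{for all }\tau\in[0,\tau^*].
$$

*Proof.* Let $\bar W$ be $W$ clipped to $[-\tau^*,\tau^*]^n$, and let $\rho_B(\tau)$ be the median of $\|a_\tau(\bar W)\|_B$. The seminorm is monotone on the positive orthant. By (4), $\log\|a_\tau(\bar W)\|_B$ is therefore $C\sqrt L$-Lipschitz in $(\tau,z)$, and the same holds with $p$ or $g$ in place of $a$. It suffices to treat one $\tau\in\mathcal K$.

The claim for $a_\tau$ follows from (G1). Let $q$ be the median of $\|g_\tau(\bar W)\|_B$. Since $a_\tau\lesssim p_\tau\lesssim g_\tau$, it remains to prove $q\lesssim\rho_B(\tau)$.

The set $K=\Omega\cap\{\|g_\tau(W)\|_B\le q\}$ is convex and symmetric. By (G1), $\|g_\tau(\bar W)\|_B\ge q/2$ with probability at least $1/2+c/\sqrt L$. Hence
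$$
\mathbb E[\|g_\tau(W)\|_B^2;K]\ge cq^2/\sqrt L .
$$
Put $V(s)=\mathbb E[\|a_s(W)\|_B^2;K]$. By (G2), each function $(x,y)\mapsto\mathbb E[\phi(x-W_i)\phi(y-W_j);K]$ is even and log-concave, so it is nonincreasing along rays from the origin. Summing along the four rays $(\pm s,\pm s)$ with weights $B_{ij}$ shows that $V$ is nonincreasing. Since $K\subset\Omega$, we also have $V(s)\le e^{-(s-\tau^*)^2}V(\tau^*)$ for $s\ge\tau^*$.

Now $g_\tau=\int_\tau^\infty(s-\tau)a_s\,ds$, so Minkowski's inequality gives $cqL^{-1/4}\le CL\,V(\tau)^{1/2}$. On $K$ we have $\|a_\tau(W)\|_B\le CLq$. It follows that $\|a_\tau(\bar W)\|_B\ge L^{-C}q$ with probability at least $L^{-C}$. By (G1), $q\lesssim\rho_B(\tau)$. ∎

Let $h$, $M$ and $\beta$ be the functions $\rho_B$ for $B_{ij}=\Gamma_{ij}^2$, $B_{ij}=1$ and $B_{ij}=\theta_i^2\theta_j^2$. They are the typical sizes of $\|H_\tau\|_F$, $\sum_jp_\tau(W_j)$ and $\sum_j\theta_j^2a_\tau(W_j)$, respectively. Put
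$$
\nu=h+\sqrt M,\qquad Q=\max_{0\le\tau\le\tau^*}\beta(\tau)/\nu(\tau).
$$

**Lemma 6.2.** $\mathcal E(\theta)^2\asymp\|\theta\|_\infty^2+Q$.

*Proof.* Let $R$ be the maximum in (1), and let $\Pi(\tau)=\{j:|Z_j|>\tau\}$. Given $W$, the indices belong to $\Pi(\tau)$ independently, with probabilities $p=p_\tau(W)$. Also
$$
\mathbb E(\|\Sigma_{\Pi(\tau)}\|_F^2\mid W)\le\sum_{i,j}\Gamma_{ij}^2p_ip_j+C\sum_jp_j .
$$
For fixed $\tau$, Markov's inequality and Lemma 6.1 give, w.h.p.,
$$
|\theta_{\Pi(\tau)}|^2\lesssim\beta(\tau),\qquad\|\Sigma_{\Pi(\tau)}\|_F\lesssim\nu(\tau). \tag{5}
$$

If $Y$ is a sum of independent variables with values in $[0,C]$, Chebyshev's inequality gives $\mathbb EY\lesssim1\vee Y$ w.h.p. Apply this, given $W$, to three sums: $|\theta_{\Pi(\tau)}|^2/\|\theta\|_\infty^2$, the cardinality of $\Pi(\tau)$, and $\sum_{j\in\Pi(\tau)}(Bp)_j/\|p\|_B$ with $B_{ij}=\Gamma_{ij}^2$. The last sum has mean $\|p\|_B$. By Cauchy–Schwarz, its terms are at most $\sigma^2$ and it is at most $\|\Gamma_{\Pi(\tau)}\|_F$. Thus, w.h.p.,
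$$
\beta(\tau)\lesssim\|\theta\|_\infty^2\vee|\theta_{\Pi(\tau)}|^2,\qquad\nu(\tau)\lesssim1\vee\|\Sigma_{\Pi(\tau)}\|_F. \tag{6}
$$

W.h.p., each $\Pi_m$ lies between $\Pi(k+\sigma)$ and $\Pi(k)$ for some grid point $k<\tau^*$. Since $\|\Sigma_{\Pi_m}\|_F\ge1$, (5) and (6) give $R^2\lesssim\max_k\beta(k)/\nu(k+\sigma)\lesssim Q$.

Conversely, $R\le\mathcal E$ with probability at least $1/2$. So (5) and (6) give $\beta\lesssim\|\theta\|_\infty^2\vee\mathcal E^2\nu$ at each $\tau$. If the first term is the larger, combine it with $\beta\le\|\theta\|_\infty^2M$ to obtain $\beta\lesssim\|\theta\|_\infty^2\sqrt M$. In both cases $\beta\lesssim\mathcal E^2\nu$. ∎

The next lemma uses the rotation argument of Maurey and Pisier (Pisier, 1986), restricted to a typical set.

**Lemma 6.3.** *Fix $\epsilon\in(0,\pi]$. W.h.p., for all $\tau\in[0,\tau^*]$,*
$$
|\nabla G_\tau(z_\epsilon)-\nabla G_\tau(z)|\lesssim\epsilon h(\tau), \tag{7}
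$$
$$
|\nabla G_\tau(z)|+|\partial_\tau\nabla G_\tau(z)|\lesssim h(\tau). \tag{8}
$$
*If $\|\theta\|_\infty\le1$, then also, w.h.p. for all $\tau\in[0,\tau^*]$,*
$$
\Lambda^{-C}\beta-\Lambda^C\sqrt{\beta h}\ \le\ \sum_jg_\tau(W_j+\theta_j)-G_\tau(z)\ \le\ \Lambda^C(\beta+\sqrt{\beta h}). \tag{9}
$$

*Proof.* When $z,z'\in\Omega$, the path $\varphi\mapsto Uz_\varphi$ is bounded by $2\tau^*$ and $2\tau^*$-Lipschitz in the supremum norm. Apply Lemma 6.1 at $\lceil\sqrt L\rceil$ equally spaced angles and use (4). W.h.p., the whole path $z_\varphi$ then lies in a deterministic set $\Omega_1$ on which $\|W\|_\infty\le2\tau^*$, $\|H_\tau\|_F\lesssim h$ and $\sum_j\theta_j^2a_\tau(W_j)\lesssim\beta$ for all $\tau$.

The velocity $\dot z_\varphi$ is standard Gaussian and independent of $z_\varphi$. For $i\le2$,
$$
\mathbb E\big[|\partial_\tau^iH_\tau(z_\varphi)\dot z_\varphi|^2;\,z_\varphi\in\Omega_1\big]=\mathbb E\big[\|\partial_\tau^iH_\tau(z)\|_F^2;\,\Omega_1\big]\lesssim h(\tau)^2 .
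$$
Integrate over $\varphi\in[0,\epsilon]$ and over $\tau$ in a cell of $\mathcal K$. By the Cauchy–Schwarz and Markov inequalities, w.h.p. the increment $\nabla G_\tau(z_\epsilon)-\nabla G_\tau(z)$ and its first two $\tau$-derivatives have $L^2$-norm $\lesssim\epsilon h$ on the cell. The one-dimensional Sobolev inequality then bounds the increment and its first derivative uniformly. This proves (7). Taking $\epsilon=\pi$ proves (8), because $\nabla G_\tau$ is odd.

The function $\ell_\tau(z)=\sum_j\theta_jg_\tau'(W_j)$ is also odd. On $\Omega_1$, Cauchy–Schwarz gives
$$
|\nabla\partial_\tau^i\ell_\tau|^2\le CL^2\|H_\tau\|_{\rm op}\sum_j\theta_j^2a_\tau(W_j)\lesssim\beta h .
$$
The same argument yields $|\ell_\tau(z)|\lesssim\sqrt{\beta h}$. By Taylor's theorem and (4), the middle expression in (9) equals $\ell_\tau(z)$ plus a remainder $\asymp\sum_j\theta_j^2a_\tau(W_j)\asymp\beta$. ∎

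**Lemma 6.4.** *For every $A$ there is $C$ such that $\mathbb P\{G_\tau(z)\in\mathcal I\}\le L^{-A}$ for all $\tau\in[0,\tau^*]$ and all intervals $\mathcal I$ of length at most $\Lambda^{-C}h(\tau)$.*

*Proof.* We first show that $|\nabla G_\tau(z)|\gtrsim h$ w.h.p. Fix $z\in\Omega$, and let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of $H_\tau(z)$. Some $k$ satisfies $k\lambda_k^2\ge\|H_\tau(z)\|_F^2/(1+L)$. Let $P$ project onto the first $k$ eigenvectors, and condition also on $(I-P)z'$.

By (4), $H_\tau(z_{1/L})-cH_\tau(z)$ is positive semidefinite for all $z'$ in the convex set $\Omega$. By strong convexity, the values of $Pz'$ for which $z'\in\Omega$ and $|\nabla G_\tau(z_{1/L})|\le y$ form a set of diameter at most $CLy/\lambda_k$.

A ball of radius $\varrho$ in $\mathbb R^k$ has Gaussian measure at most $\min\{1,(\varrho\sqrt{e/k})^k\}\le\varrho\sqrt{e/k}$. The above set therefore has probability at most $CL^{3/2}y/\|H_\tau(z)\|_F$. Since $z_{1/L}$ has the law of $z$, the claim follows from Lemma 6.1.

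Now let $v$ be the unit vector along $\nabla G_\tau(z)$. By (7), if $\epsilon$ is a sufficiently negative power of $\Lambda$, then w.h.p. $\langle\nabla G_\tau(z_\epsilon),v\rangle\ge\Lambda^{-C}h$. Condition on $z$ and on the component of $z'$ orthogonal to $v$. Then $z_\epsilon$ moves on a line parallel to $v$, with density at most $C/\epsilon$. On this line $G_\tau$ is convex, so the points with slope at least $\Lambda^{-C}h$ and value in $\mathcal I$ form a set of length at most $\Lambda^C|\mathcal I|/h$. The lemma follows. ∎

The key step is that all the $G_\tau$ share a direction of ascent.

**Lemma 6.5.** *For every $A$ there are $C$ and a measurable map $v$ with $|v|\le1$ such that, with probability at least $1-L^{-A}$,*
$$
\langle\nabla G_\tau(z),v(z)\rangle\ge\Lambda^{-C}h(\tau)\quad\text{for all }\tau\in[0,\tau^*].
$$

*Proof.* For $k\in\mathcal K$, let $q_k$ be the $L^{-A-1}$-quantile of $G_k(z)$. By Lemma 6.4 there is $C_0$ such that, except with probability $CL^{-A-1/2}$,
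$$
G_k(z)\ge q_k+\Lambda^{-C_0}h(k)\quad\text{for all }k\in\mathcal K. \tag{10}
$$
Let $k(\tau)$ be the largest grid point not exceeding $\tau$. By (4), $a_\tau(w)\ge\Lambda^{-1}a_{k(\tau)}(w)$ for $|w|\le\tau^*$. Hence the even function
$$
R_\tau=G_\tau-\Lambda^{-1}G_{k(\tau)}
$$
is convex on $\Omega$.

Take a second grid $\mathcal K'$ of $d=\lceil\Lambda^{C_1}\rceil$ equally spaced points in $[0,\tau^*]$, with $C_1$ to be chosen. For $\tau\in\mathcal K'$, let $q'_\tau$ be the $d^{-2}$-quantile of $R_\tau(z)$. Except with probability $1/d$,
$$
R_\tau(z)\ge q_\tau'\quad\text{for all }\tau\in\mathcal K'. \tag{11}
$$

Let $K$ be the intersection of the sets $\{G_k\le q_k\}$, $k\in\mathcal K$, and $\Omega\cap\{R_\tau\le q'_\tau\}$, $\tau\in\mathcal K'$. There are at most $2d$ of them. Each is closed, convex and symmetric, with probability at least $1/n$. By (G3), $\mathbb P(z\in K)\ge n^{-2d}$.

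Let $y$ be the point of $K$ nearest to $z$. By (G1), $|z-y|\le C\sqrt{dL}$ w.h.p. For $\tau\in\mathcal K'$, convexity together with (10) and (11) gives
$$
\langle\nabla G_\tau(z),z-y\rangle\ge G_\tau(z)-G_\tau(y)\ge\Lambda^{-C_0-1}h(k(\tau)).
$$
This bound does not depend on $d$. By (8), passing from the nearest point of $\mathcal K'$ to an arbitrary $\tau$ changes the left side by at most $\Lambda^Cd^{-1}\sqrt{dL}\,h(\tau)$, where $C$ does not depend on $C_1$. For large $C_1$ this is less than half of the bound. Take $v=(z-y)/|z-y|$, with $v=0$ on $K$. ∎

The last lemma deals with the idiosyncratic noise.

**Lemma 6.6.** *Let $w,w'\in\mathbb R^n$ be deterministic, with $\|w'\|_\infty\le2\tau^*$ and $\|w-w'\|_\infty\le1/\Lambda$. Put $\mu_\tau=\sum_jp_\tau(w'_j)$, and suppose that*
$$
\sum_jg_\tau(w_j)\le\sum_jg_\tau(w_j')+\sqrt{\mu_\tau}/\Lambda\quad\text{for all }\tau\in[0,\tau^*].
$$
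*Then, for every $A$ and large $n$, every aggregation rule satisfies*
$$
\mathbb E\psi(w+\xi)\le\mathbb E\psi(w'+\xi)+2L^{-A}+\mathbb P(\|w+\xi\|_\infty>\tau^*).
$$

*Proof.* Write $\xi=\xi^\circ\cos(1/L)+\xi'\sin(1/L)$ with independent standard Gaussian $\xi^\circ,\xi'$. Put $Y=w'+\xi$, $Y^\circ=w'+\xi^\circ$ and $\iota=6/\sqrt L$. W.h.p., $\|Y-Y^\circ\|_\infty\le\iota$.

Rank the $|Y_j^\circ|$ in decreasing order. With $s=L^{-A-2}$, define
$$
\tilde Y_j=Y_j+s\,\frac{\operatorname{sign}(Y_j^\circ)\,\mathbb I(|Y_j^\circ|>\iota)}{\sqrt{\operatorname{rank}(j)}} .
$$
The shift has norm at most $s\sqrt{1+L}$. By (G4), the laws of $\tilde Y$ and $Y$ are within $L^{-A}$. When $\|Y-Y^\circ\|_\infty\le\iota$, every shifted coordinate moves away from zero. By (2), it suffices to show that w.h.p. $F_\tau(w+\xi)\le F_\tau(\tilde Y)$ for all $\tau\le\tau^*$.

Let $N_\tau=\#\{j:|Y_j|>\tau\}$. The difference $F_\tau(w+\xi)-F_\tau(Y)$ is a sum of independent terms bounded by $1/\Lambda$, with total variance at most $C\mu_\tau/\Lambda^2$. Apply Bernstein's inequality on a grid of mesh $n^{-2}$, and extend to all $\tau$ by monotonicity and Lipschitz continuity. W.h.p.,
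$$
\mu_\tau/2-CL\le N_\tau\le2\mu_\tau+CL\qquad(0\le\tau\le2\tau^*),
$$
$$
F_\tau(w+\xi)-F_\tau(Y)\le C\Lambda^{-1}(\sqrt{L\mu_\tau}+L)\qquad(0\le\tau\le\tau^*). \tag{12}
$$
By (4), moving $\tau$ by $3\iota$ changes $\mu_\tau$ by at most a constant factor.

Suppose first that $\mu_\tau\ge L^2$. The indices with $|Y_j^\circ|>\tau+\iota$ occupy the first ranks, number at least $N_{\tau+2\iota}\ge c\mu_\tau$, and satisfy $|Y_j|>\tau$. Hence $F_\tau(\tilde Y)-F_\tau(Y)\ge cs\sqrt{\mu_\tau}$, which exceeds the right side of (12).

Suppose next that $\mu_\tau<L^2$. Then $\tau>3\iota$, because $\mu_0=n$. Any $j$ with $|w_j+\xi_j|>\tau$ has $|Y_j^\circ|>\tau-2\iota>\iota$, and its rank is at most $N_{\tau-3\iota}\le CL^2$. For such $j$,
$$
|\tilde Y_j|\ge|Y_j|+cs/L\ge|w_j+\xi_j| .
$$
Again $F_\tau(w+\xi)\le F_\tau(\tilde Y)$. ∎

### 6.2 Proofs of Theorems 3.1–3.2 and Corollary 3.1

*Proof of Theorem 3.1(a).* Take $v$ from Lemma 6.5. By (7), we can choose $\epsilon\le\Lambda^{-2}$, a fixed power of $\Lambda$, so that $\langle\nabla G_\tau(z_\epsilon),v(z)\rangle\gtrsim h(\tau)$ for all $\tau\le\tau^*$, except with probability $2L^{-A}$. Put
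$$
\tilde z=z_\epsilon+L^{-A}(\sin\epsilon)\,v(z).
$$
By (G4), the law of $\tilde z$ is within $L^{-A}$ of that of $z$. On the event just described, convexity gives
$$
G_\tau(\tilde z)\ge G_\tau(z_\epsilon)+\Lambda^{-C_2}h(\tau)\quad\text{for all }\tau\le\tau^*,
$$
with $C_2$ independent of $\theta$.

Set $w=Uz_\epsilon+\theta$ and $w'=U\tilde z$. By Lemma 6.2, a large enough constant in the theorem makes both $\|\theta\|_\infty$ and $Q$ smaller than any prescribed negative power of $\Lambda$. In particular $\|w-w'\|_\infty\le1/\Lambda$. W.h.p., $\|w'\|_\infty\le2\tau^*$ and $\mu_\tau\gtrsim M(\tau)$, by Lemma 6.1 and (4). Applying (9) at $z_\epsilon$ gives, except with probability $CL^{-A}$,
$$
\sum_j\{g_\tau(w_j)-g_\tau(w'_j)\}\le\Lambda^C(Q+\sqrt Q)(h+\sqrt M)-\Lambda^{-C_2}h\le\sqrt{\mu_\tau}/\Lambda
$$
for all $\tau\le\tau^*$. Lemma 6.6, applied conditionally on $(z,z')$, now yields
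$$
\mathbb E\psi(Z+\theta)\le\mathbb E\psi(U\tilde z+\xi)+CL^{-A}\le\mathbb E\psi(Z)+CL^{-A}.
$$
Replace $A$ by $A+1$ to finish. ∎

*Proof of Theorem 3.1(b).* If $\|\theta\|_\infty>2\tau^*$, take the threshold $\tau^*$ and $q=0$. Otherwise, by (G2), we may replace $\theta$ by $\theta/(2\tau^*)$ and so assume $\|\theta\|_\infty\le1$. By Lemma 6.2, some $k\in\mathcal K$ then has $\beta(k)/\nu(k)$ larger than any prescribed power of $\Lambda$.

Let $\bar G$ be a median of $G_k(z)$. By (8), each of the sets $\{G_k\le\bar G\}$ and $\{G_k\ge\bar G\}$ meets $\{|\nabla G_k|\le\Lambda^Ch\}$ in probability at least $1/3$. By (G1), $z$ is w.h.p. within $C\sqrt{\log L}$ of both intersections. Convexity gives
$$
|G_k(z)-G_k(y)|\le|z-y|\max\{|\nabla G_k(z)|,|\nabla G_k(y)|\},
$$
so $|G_k(z)-\bar G|\lesssim h(k)$ w.h.p.

Given $W$, the Gaussian Poincaré inequality bounds the variances of $F_k(Z)$ and $F_k(Z+\theta)$ by $\sum_jp_k(W_j)$ and $\sum_jp_k(W_j+\theta_j)$. Both are $\lesssim M(k)$ w.h.p. Chebyshev's inequality and (9) give, w.h.p.,
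$$
F_k(Z)\le\bar G+\Lambda^C\nu,\qquad F_k(Z+\theta)\ge\bar G+\Lambda^{-C}\beta-\Lambda^C(\nu+\sqrt{\beta\nu}).
$$
The second bound exceeds the first by the choice of $k$. ∎

*Proof of Theorem 3.2.* Each $\mathcal X_{s,b,e}$ is a function of the sums $x_{2i-1}+x_{2i}$, so it is independent of the $D_i$. The $D_i$ are independent Gaussian vectors with covariance $\Sigma$, and at most $N$ of them have nonzero mean.

By (G2), each $F_k(D_i)$ is stochastically at least $F_k(Z)$. If $\theta_{s,b,e}=0$, comparison with the exchangeable case gives $\mathbb P\{F_k(\mathcal X_{s,b,e})>\hat\pi_k\}\le r/(T/2+1)$. A union bound proves (a).

For (b), apply Theorem 3.1(b) with exponent $A'=2A+3$ to obtain $(k,q)$ for a given triple. The event $\hat\pi_k>q$ requires at least $r-N\ge r/2$ centred $D_i$ with $F_k(D_i)>q$. By Markov's inequality, its probability is at most $TL^{-A'}/r\le4K_{\mathcal G}L^{-A'}/\alpha$. Add $L^{-A'}$ and sum over $\mathcal G$. ∎

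*Proof of Corollary 3.1.* Theorem 3.1(a) gives $\mathcal E(\theta_{1,\eta,T})>\Lambda^{-C}$. We have $\theta_{1,b,T}=\lambda_b\theta_{1,\eta,T}$ with
$$
\lambda_b^2=\frac{(b\wedge\eta)(T-b\vee\eta)}{(b\vee\eta)(T-b\wedge\eta)} .
$$
By symmetry, assume $\eta\le T/2$. If $b$ is the largest power of two not exceeding $\eta\vee2$, then $\lambda_b\ge1/2$. The conditions on $T$ give $|\mathcal G|\le L^{A+1}$ and $r\to\infty$. Apply Theorem 3.2(b). ∎

### 6.3 Proofs of Theorems 4.1–4.2

In this section, random statements hold with probability tending to one. We use $\bar\Phi(y+x)\le e^{-xy}\bar\Phi(y)$ for $x,y\ge0$.

**Lemma 6.7.** *Let $\sqrt n/2\le k\le n$, define $y_k$ by $k\bar\Phi(y_k)=1$, and put $F_y[\zeta]=\sum_{j\le k}(|\zeta+\xi_j|-y)_+$. Fix $\zeta>0$. With probability tending to one, uniformly in $k$, we have $F_y[\zeta']\ge F_y[\zeta]$ for all $y\ge0$ and $\zeta'\ge\zeta$. Moreover, for all $x,u\ge0$ and $\zeta'\ge\zeta+x+u$,*
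$$
F_y[\zeta']-F_y[\zeta]\ge c_\zeta\,u\,k\bar\Phi(y-x)\qquad(x\le y\le y_k+x).
$$

*Proof.* The convex function $F_y[\cdot]$ has the subgradient
$$
d_y(\zeta)=\#\{j:\xi_j>y-\zeta\}-\#\{j:\xi_j<-y-\zeta\},
$$
and $d_y(\zeta+x)\ge d_{y-x}(\zeta)$. For $y\le y_k$, the first count has mean $k\bar\Phi(y-\zeta)\ge L^2$, and the mean of the second is at most $1-c_\zeta$ times as large. Bernstein's inequality on a fine grid gives $d_y(\zeta)\ge c_\zeta k\bar\Phi(y)$ for all such $y$. For $y\ge y_k$, the second count vanishes except with probability $e^{-\zeta y_k}$. Both claims follow by integrating the subgradient. ∎

By symmetry and conditioning, the lemma also applies when a standard normal factor is moved away from zero.

**Lemma 6.8.** *Let $k\le n$ and $0\le\epsilon\le1/L$. Samples $Y_1,\dots,Y_k$ from $|\mathcal N(0,1)|$ and $Y_1',\dots,Y_k'$ from $|\mathcal N(\epsilon,1)|$ can be coupled so that, with probability tending to one,*
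$$
\#\{j:Y_j'\ne Y_j,\ Y_j'\ge y\}\le e^{4\sqrt L}k\epsilon^2e^{-y^2/2}\quad\text{for all }y\ge0.
$$

*Proof.* Couple each pair maximally. On $[0,3\sqrt L]$, a value $Y'_j\ne Y_j$ has subdensity at most $2\phi(y)\{\cosh(\epsilon y)-1\}\le CL\epsilon^2\phi(y)$. No $Y_j'$ exceeds $3\sqrt L$. Apply Markov's inequality, with a factor $L$, at the integers in this range. Passing to real $y$ costs a factor of at most $e^{3\sqrt L}$. ∎

We call the values $Y_j'\ne Y_j$ *new points*.

*Proof of Theorem 4.1.* Let $J=\lfloor L^{1/8}\rfloor$. For $1\le\ell\le J$, put $r_\ell=1+\ell/(5J)$ and $k_\ell=\lfloor n^{r_\ell/2}\rfloor$. Let $\zeta_0,\dots,\zeta_J$ be independent standard normal factors.

Group $\ell$ has $k_\ell$ *factor series* $(\zeta_\ell+\xi_j)/r_\ell$ and $\lfloor n^{1/5}k_\ell\rfloor$ *plain series* $\xi_j/r_\ell$. The remaining $n-o(n)$ series form group $0$, and are factor series $(\zeta_0+\xi_j)/3$. Let $\theta^\ell$ equal $n^{-1/10}\Lambda^{c_0}/r_\ell$ on the plain series of group $\ell$, and zero elsewhere. Dividing everything by $\sqrt2$ gives (A2) with $\kappa=1/18$ and does not affect either claim.

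(a) Take $\tau^2=L/(2r_\ell)$. Then
$$
k_ie^{-r_i^2\tau^2/2}\sim n^{r_\ell/4-(r_i-r_\ell)^2/(4r_\ell)},
$$
which for $i\ne\ell$ is at most $n^{r_\ell/4}e^{-cL^{3/4}}$. We may assume $|\zeta_\ell|\le(\log L)^{1/4}$ and $\max_i|\zeta_i|\le\log L$.

Given the factors, the factor series of group $i\ge1$ contribute at most $Ck_ie^{-r_i^2\tau^2/2+r_i\tau|\zeta_i|}$ to the mean of $F_\tau$. Group $0$ contributes $o(1)$, since $9\tau^2/2\ge1.8L$. By Markov's inequality, the total contribution of the factor series lies between $0$ and $\Lambda^{o(1)}n^{r_\ell/4}$.

Under either hypothesis, the contribution of the plain series has standard deviation at most $n^{1/10+r_\ell/8+o(1)}=o(n^{r_\ell/4})$. Since $g_y''=a_y$, the signal $\theta^\ell$ raises its mean by at least $c\Lambda^{2c_0}n^{r_\ell/4}$. This proves (a).

(b) Put $x=\sqrt{\log L}/5$ and $\varpi=2\bar\Phi(2x)=L^{-2/25+o(1)}$. Obtain $Z^{(\ell)}$ from $Z$ by two changes: move $\zeta_0$ away from zero by $1/L$, and redraw $|\zeta_\ell|$ conditionally on exceeding $2x$, keeping its sign.

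The first change costs $O(1/L)$ in total variation. Averaged over $\ell$, the second has likelihood ratio $(J\varpi)^{-1}\sum_\ell\mathbb I(|\zeta_\ell|>2x)$, whose variance is at most $1/(J\varpi)\to0$. Hence
$$
J^{-1}\sum_\ell\mathbb E\psi(Z^{(\ell)})\le\mathbb E\psi(Z)+o(1).
$$
It remains to find a coupling under which $Z+\Lambda^{c_0}\theta^\ell\preceq Z^{(\ell)}$, uniformly in $\ell$.

Apply Lemma 6.8 to the plain series of group $\ell$, with $\epsilon=n^{-1/10}\Lambda^{2c_0}$. Measure thresholds in the units $y=r_\ell\tau$. For $y\le3\sqrt L$, at most $\Lambda^{5c_0}k_\ell\bar\Phi(y)$ new points reach $y$. None reaches $y_{k_\ell}+x$, because $e^{xy_{k_\ell}}\ge\Lambda^{1/6}$. So the new points add at most $\Lambda^{6c_0}k_\ell\bar\Phi(y)$ to $r_\ell F_\tau$, and add nothing when $y\ge y_{k_\ell}+x$.

By Lemma 6.7, neither change of a factor lowers any $F_\tau$. There are two ranges of $y$.

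- Let $\sqrt L/10\le y\le y_{k_\ell}+x$. We may assume $2x\ge|\zeta_\ell|+x+1$. The change of $\zeta_\ell$ then adds at least $c_\zeta k_\ell\bar\Phi(y-x)\ge\Lambda^{1/60}k_\ell\bar\Phi(y)$. This suffices, as $6c_0<1/60$.
- Let $y\le\sqrt L/10$. The change of $\zeta_0$ adds at least $c_\zeta L^{-1}n\bar\Phi(0.3\sqrt L)\ge n^{0.9}$. The new points add at most $n^{0.6+o(1)}$.

The ordering follows from (2). ∎

*Proof of Theorem 4.2.* (a) The set $\Pi=\{j:Z_j^2>2L/3\}$ is one of the $\Pi_m$. It contains $n^{1/3+o(1)}$ indices from the first half and $n^{2/3+o(1)}$ from the second. Thus $|\theta_\Pi|=n^{1/3-\gamma+o(1)}$ and $\|\Sigma_\Pi\|_F^2\le n^{2/3+o(1)}$, which proves (a).

(b) Fix $\omega\in(0,1/100)$ with $2\gamma>1/4+3\omega$. Construct $\tilde Z$ from $Z$ as follows. Move $\zeta$ away from zero by $1/L$. In the second half, independently with probability $n^{-1/2-\omega}$, replace $|Z_j|$ by a draw from the density proportional to $e^{-y^2/4}$ on $[0,3\sqrt L]$.

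The replacement has $\chi^2$-divergence $O(n^{-1-2\omega}\sqrt L)$ per coordinate. So the laws of $\tilde Z$ and $Z$ are within $o(1)$ in total variation. It suffices to show that, under the coupling of Lemma 6.8, $\|Z+\theta\|_p^p\le\|\tilde Z\|_p^p$ for all finite $p\ge1$. The case $p=\infty$ then follows by taking limits.

Only two kinds of points work against this inequality: the new points of $Z+\theta$, and the values removed in forming $\tilde Z$. By Lemma 6.8, and the same Markov argument for the removed values, at most $n^{3/4-3\omega}e^{-y^2/2}$ of these points reach $y$. The $i$-th largest of them, $y_{(i)}$, therefore satisfies $i\le n^{3/4-3\omega}e^{-y_{(i)}^2/2}$. Hence their $p$-th powers sum to at most
$$
(2+L)\,n^{3/4-3\omega}\max_{y^2\le1.5L}y^pe^{-y^2/2}. \tag{13}
$$

For $p>1$ we have $\|x\|_p^p=\int_0^\infty p(p-1)y^{p-2}F_y(x)\,dy$, and $\|x\|_1=F_0(x)$. By Lemma 6.7, moving $\zeta$ lowers no $p$-norm of the first half. Put $p_0=L/(2\log2)$, so that $2^{p_0/2}=n^{1/4}$.

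For $p\le p_0$, integrate the bound of Lemma 6.7 over $y\le\sqrt p$. The gain in the first half is at least
$$
2^{-p/2}n^{1-o(1)}p^{(p+1)/2}\bar\Phi(\sqrt p)\ge n^{3/4-o(1)}(p/e)^{p/2}.
$$
This exceeds (13), since $\max_yy^pe^{-y^2/2}=(p/e)^{p/2}$.

For $p\ge p_0$, use the inserted values. By Chebyshev's inequality at the integers, at least $n^{1/2-\omega-o(1)}e^{-u^2/4}$ of them exceed $u$, for every $u\ge0$ with $u^2\le(2-6\omega)L$. They contribute at least
$$
n^{1/2-\omega-o(1)}u^pe^{-u^2/4}. \tag{14}
$$
Let $y$ attain the maximum in (13).

- If $y^2\ge(1-3\omega)L$, take $u=y$. The ratio of (14) to (13) is at least $n^{5\omega/4-o(1)}$.
- Otherwise take $u=\sqrt2\,y$. The ratio is at least $2^{p/2}n^{-1/4+2\omega-o(1)}\ge n^{2\omega-o(1)}$.

None of the $o(1)$ terms depends on $p$, so (b) follows.

(c) Omit the replacement step. For bounded $p$, the new points contribute at most $n^{1-2\gamma+o(1)}$, against a gain of $n^{1-o(1)}$ from moving $\zeta$. For $p=\infty$, every new point satisfies $y^2\le(2-4\gamma+o(1))L$, so it lies below $\max_{j>n/2}|Z_j|$. ∎
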